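# Prize-Collecting Multi-Covering With Few Distinct Bundles: A Nearly Quadratic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Porumbel showed that **Prize-Collecting Multi-Covering With Submodular Pricing** can be solved in polynomial time, by a solution whose subsets (bundles) are nested. A nested solution may need $2^p-1$ distinct bundles when another optimal solution needs only $p$. We ask how far this number can be reduced in polynomial time while keeping the solution exactly optimal. Our main result is a lower bound. For every sufficiently large constant $p$, it is NP-hard to distinguish instances having an optimal solution with at most $p$ bundles from instances in which every optimal solution has $\Omega(p^2/\log^4 p)$ bundles. This holds for explicit, monotone, pairwise prices and a maximum demand $W=2^{\mathcal O(\log^2 p)}$. We also give a polynomial-time algorithm for rational submodular prices given by an oracle. It finds an integer optimal solution with $\mathcal O(p(p+\log W))$ bundles whenever some optimal solution has $p$. Unless P = NP, the best polynomial-time guarantee for $W\le 2^p$ is therefore $p^2$, up to logarithmic factors.

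## 1 Introduction

A price function $\bar f$ on the subsets of a ground set $E$ is submodular when $\bar f(S\cup T)+\bar f(S\cap T)\le \bar f(S)+\bar f(T)$ for all $S,T\subseteq E$. In **Prize-Collecting Multi-Covering With Submodular Pricing**, each $e\in E$ is demanded $w_e$ times. One buys bundles $S\subseteq E$ at price $\bar f(S)$, without exceeding the demands, and pays a penalty for each missing copy. Porumbel [15] showed that the Linear Program (LP) of this problem has an integer optimal solution, obtained by Submodular Function Minimization (SFM) over the level sets of the demands. Its bundles form a chain, with at most one bundle per distinct demand value.

The running time of this approach benefits from every advance in SFM, such as [9]. We examine a different question: can its *solution* be improved? In the production example of [15], a bundle is a set of facilities working on the same day, so each distinct bundle is a configuration to set up. Among the schedules of minimum cost, one would prefer a schedule with few configurations. In **Cutting-Stock**, this secondary objective is known as pattern minimization [12, 17].

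Let $p^*$ be the smallest number of distinct bundles in an optimal solution, and let $W$ be the largest demand. A chain can be exponentially longer than $p^*$ (Example 2.1.A). We prove two results on how much of this gap can be closed efficiently.

- For each sufficiently large constant $p$, it is NP-hard to distinguish $p^*\le p$ from $p^*=\Omega(p^2/\log^4p)$, even when $\log W=\mathcal O(\log^2p)$ (Theorem 1).
- An integer optimal solution with $\mathcal O(p^*(p^*+\log W))$ bundles can be found in polynomial time (Theorem 2).

The exponent 2 is thus best possible unless P = NP. To our knowledge, no super-constant inapproximability was known for this problem, and neither was a guarantee polynomial in $p^*$ and $\log W$.

Both proofs rest on the fact that a bundle of large multiplicity can be traded for many bundles of small multiplicity. The algorithm shows that these trades can be arranged across all scales at a quadratic cost. The lower bound shows that arranging them much more cheaply would solve **Label Cover**.

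Section 2 gives the model and relates optimal solutions to closed sets of a digraph. Section 3 proves the two theorems. Section 4 discusses earlier work and the ideas we borrow, and Section 5 concludes.

## 2 Problem Formal Model

An instance consists of a ground set $E$ of size $n$, positive integer demands $\mathbf w$, penalties $\mathbf x$ and a submodular function $\bar f$ with $\bar f(\emptyset)=0$. Prices and penalties are rational. Polynomial time means polynomial in $n$, in the encoding lengths of these numbers and in the time of one evaluation of $\bar f$. Logarithms are in base 2, and $\mathbf 1_S$ is the indicator function of $S$.

### 2.1 The LP Model and Two Examples

Put $f(S)=\bar f(S)-\sum_{e\in S}x_e$. After dropping the constant $\mathbf w^\top\mathbf x$, the primal-dual programs of [15, §2.2] are

$$\min\Big\{\sum_{S\subseteq E}f(S)\pi_S:\ \sum_{S\ni e}\pi_S\le w_e\ \ \forall e\in E,\ \ \pi\ge 0\Big\},\tag{2.1a}$$

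$$\max\Big\{\mathbf w^\top\mathbf z:\ \sum_{e\in S}z_e\le f(S)\ \ \forall S\subseteq E,\ \ \mathbf z\le 0\Big\}.\tag{2.1b}$$

The *bundles* of $\pi$ are the non-empty sets $S$ with $\pi_S>0$, and $\pi_S$ is the *multiplicity* of $S$. We define $p^*$ as the minimum number of bundles over all optimal solutions of (2.1a), including fractional ones. By [15], $p^*\le n$. All the solutions we construct are integer, so both theorems also hold if $p^*$ is defined over integer solutions.

**Example 2.1.A.** Take $E=[1..2^p-1]$, $w_e=e$, $\bar f(S)=|S|$ and $x_e=2$. A solution is optimal exactly when it meets every demand. A chain of $r$ bundles produces at most $r$ positive coverage values, so a nested optimal solution has $2^p-1$ bundles. Writing the demands in binary gives an optimal solution with $p$ bundles.

**Example 2.1.B.** Let $E$ be the node set of a loopless digraph. The nodes are facilities, and each arc is a resource shared by its two ends. A resource costs 1 on each day when at least one of its ends works. Thus $\bar f(S)$ is the number of arcs with an end in $S$. This price is monotone. It has the pairwise form of [15, Example 2.1.B], with zero benefit for non-adjacent facilities. Setting $x_e=1+\text{indegree}(e)$ gives

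$$f(S)=|\{\text{arcs leaving }S\}|-|S|.\tag{2.2}$$

### 2.2 Optimal Solutions and Closed Sets

A set of nodes of a digraph is *closed* if no arc leaves it. A *decomposition* of $\mathbf w$ is an expression $\mathbf w=\sum_i\mu_i\mathbf 1_{S_i}$ with non-empty closed sets $S_i$ and real multiplicities $\mu_i>0$. A set *separates* two nodes if it contains exactly one of them. For any decomposition and any arc $(e,e')$,

$$\sum_{i:\ S_i\text{ separates }e,e'}\mu_i=w_{e'}-w_e.\tag{2.3}$$

**Lemma 1.** *In Example 2.1.B, suppose that $w_e\le w_{e'}$ on every arc $(e,e')$. Then the optimal solutions of (2.1a) are exactly the decompositions of $\mathbf w$.*

*Proof.* By (2.2), a feasible solution has value at least $-\sum_e w_e$. Equality holds exactly when its bundles are closed and every demand is met. The level sets of $\mathbf w$ are closed, so equality is attained. □

Closed sets also describe the general case. Take an optimal $\mathbf z^*$ in (2.1b), call $S$ *tight* if $\sum_{e\in S}z_e^*=f(S)$, and let $N=\{e:z^*_e<0\}$. By complementary slackness, a feasible $\pi$ is optimal if and only if its bundles are tight and each $e\in N$ is covered exactly $w_e$ times.

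Unions and intersections of tight sets are tight [8]. Each $e\in N$ lies in some tight set, since $w_e>0$, and hence in a smallest one, $C(e)$. Let $D$ be the digraph on $E$ with arcs $(e,e')$ for $e\in N$ and $e'\in C(e)\setminus\{e\}$. Both $\mathbf z^*$ and $D$ can be computed in polynomial time, by the ellipsoid method and SFM [10].

**Lemma 2.** *(i) The bundles of an optimal solution, together with singletons $\{e\}$ of multiplicity $w_e-\sum_{S\ni e}\pi_S$ where this is positive, form a decomposition of $\mathbf w$ in $D$.*

*(ii) An integer decomposition of $\mathbf w$ in $D$ with $r$ sets yields an integer optimal solution with at most $r$ bundles.*

*Proof.* (i) Tight sets are closed in $D$. An element that is not fully covered lies outside $N$. It has no outgoing arc, so its singleton is closed.

(ii) Replace each closed set $X$ by $X'=\bigcup_{e\in X\cap N}C(e)$. This set is tight and satisfies $X\cap N\subseteq X'\subseteq X$. The resulting solution is feasible and satisfies complementary slackness. □

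## 3 The Lower Bound and the Solution Method

### 3.1 A Nearly Quadratic Number of Bundles Is Unavoidable

**Theorem 1.** *There is an absolute constant $\kappa>0$ such that, for every sufficiently large fixed $p$, it is NP-hard to distinguish the following two cases:*

*(i) some integer optimal solution has at most $p$ bundles;*

*(ii) every optimal solution, integer or fractional, has more than $\kappa p^2/\log^4p$ bundles.*

*This holds for instances of Example 2.1.B with $W=2^{\mathcal O(\log^2p)}$.*

The proof occupies Sections 3.1.1–3.1.4. We fix an integer $t\ge2$ and set

$$K=2^t,\qquad q=K^2/2,\qquad J=2t^2.$$

A **Label Cover** instance $\mathcal L$ is a bipartite graph with a map $\phi_{uv}:\Sigma\to\Sigma$ on each edge $uv$, where $u$ is the left end. A labelling $(k_v)$ of the vertices by elements of $\Sigma$ satisfies $uv$ if $\phi_{uv}(k_u)=k_v$. We use the following consequence of the PCP and parallel repetition theorems [1, 16].

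> For every $\varepsilon>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish *yes-instances*, where some labelling satisfies all edges, from *no-instances*, where every labelling satisfies at most an $\varepsilon$ fraction of the edges.

We take $\varepsilon=1/K^2$.

#### 3.1.1 A recursive construction

We build a gadget with two terminals whose demands differ by $2^j$. For a yes-instance, a single set of multiplicity $2^j$ can account for this difference. For a no-instance, a decomposition with at most $q$ sets must split the difference into smaller pieces. The largest possible share of one piece is halved every $t$ levels.

A *state* is a triple $y=(a,b,c)$ of functions

$$a:\Sigma\to\{0,1\},\qquad b:\Sigma\to[0..K],\qquad c:\Sigma\to[-2..2]$$

such that $a+b+c$ is constant on $\Sigma$. We denote this constant by $|y|$. Inside a triple, an integer stands for a constant function.

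A *step* $y\to y'$ is a pair of states with $y\le y'$ pointwise and $|y'|=|y|+1$. At each label, exactly one of the three coordinates therefore grows by 1. A step is *neutral* if it leaves $a$ unchanged. It is *fine* if $y'=y+(0,0,1)$. Every fine step is neutral.

A *$j$-link* is a digraph with an integer *offset* at each node and two terminals. These are the *entrance*, of offset 0, and the *exit*, of offset $2^j$. For $0\le j<t$, the link is a single arc from the entrance to the exit. For $t\le j\le J$, it is built as follows.

1. For each vertex $v$ of $\mathcal L$ and each state $y$, create a node $(v,y)$ of offset $2^j|y|$.
2. For each $v$, join the entrance to $(v,(0,0,0))$ and the exit to $(v,(1,0,0))$ by arcs in both directions.
3. For each edge $uv$ and each state $y$, join $(v,y)$ and $(u,y\circ\phi_{uv})$ by arcs in both directions.
4. For each $v$ and each step $y\to y'$, add an arc from $(v,y)$ to $(v,y')$.
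5. If that step is neutral, also connect $(v,y)$ to $(v,y')$ by two new $(j-1)$-links in series.
6. If that step is fine, also connect $(v,y)$ to $(v,y')$ by $K$ new $(j-t)$-links in series.

In items 5 and 6, the offsets of each new copy are translated to agree at its entrance. They then agree at the far end, because $2\cdot2^{j-1}=K\cdot2^{j-t}=2^j$. Offsets never decrease along an arc, and every link has a directed path from its entrance to its exit.

Every state has $-2\le|y|\le K+3$. By induction, the offsets in a $j$-link have absolute value at most $(K+3)(2^{j+1}-1)$.

Our instance is Example 2.1.B on one $J$-link, with demands

$$w_e=\text{offset}(e)+6K(2^{J+1}-1).\tag{3.1}$$

These are positive integers, $W\le12K\,2^{J+1}$, and Lemma 1 applies. For fixed $t$, each link contains $\mathcal O(|\mathcal L|)$ nodes, arcs and links of lower level. The instance thus has size $|\mathcal L|^{\mathcal O(J)}$ and is built in polynomial time.

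#### 3.1.2 Yes-instances

For $\xi\in\mathbb Z^{[0..J]}$, write $\operatorname{val}(\xi)=\sum_i2^i\xi_i$. Let $\mathbf e_i$ be the $i$-th unit vector, and let $[\cdot]$ denote the 0/1 value of a condition.

**Lemma 3.** *Let $\mathcal L$ be a yes-instance, and let $\delta\ge0$ be an integer vector with $\operatorname{val}(\delta)=2^j$. One can assign an integer vector $\xi$ to each node of the $j$-link so that:*

*(a) the entrance receives $0$, the exit receives $\delta$, and $\operatorname{val}(\xi)$ equals the offset at every node;*

*(b) no coordinate of $\xi$ decreases along an arc;*

*(c) $|\xi_i|\le\delta_i+3K[i\le j-1]+3K[i\le j-t]$ at every node and for every $i$.*

*Proof.* We use induction on $j$. The case $j<t$ is immediate. For $j\ge t$, let $(k_v)$ satisfy all edges. Assign to node $(v,(a,b,c))$ the vector

$$a(k_v)\,\delta+2b(k_v)\,\mathbf e_{j-1}+Kc(k_v)\,\mathbf e_{j-t}.$$

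Its value is the offset of the node. Nodes joined in items 2 and 3 receive equal vectors. Along a step, the vector grows by $\delta$, by $2\mathbf e_{j-1}$ or by $K\mathbf e_{j-t}$. All the vectors assigned so far satisfy

$$|\xi_i|\le\delta_i+2K[i=j-1]+2K[i=j-t].\tag{3.2}$$

In item 5, split the increment equally between the two links. Each receives $\delta'=\mathbf e_{j-1}$ or $\delta'=(K/2)\mathbf e_{j-t}$. In item 6, give each of the $K$ links the increment $\delta'=\mathbf e_{j-t}$. The intermediate terminals receive convex combinations of vectors satisfying (3.2), so they satisfy (3.2) too.

Fill each of these links by the induction hypothesis for $\delta'$, translated by the vector at its entrance. This gives (a) and (b). For (c), note that $\delta'_i\le K[i=j-1]+K[i=j-t]$ and that the level of the link is at most $j-1$. Inside it, $|\xi_i|$ is therefore at most

$$\delta_i+3K[i=j-1]+3K[i=j-t]+3K[i\le j-2]+3K[i\le j-t-1],$$

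which is the bound in (c). □

Apply the lemma with $j=J$ and $\delta=\mathbf e_J$. Each function $\xi_i+6K$ takes values in $[0..12K]$ and never decreases along an arc. By (3.1), $\mathbf w=\sum_{i=0}^J2^i(\xi_i+6K)$. Give multiplicity $2^i$ to each closed set $\{\xi_i+6K\ge s\}$, for $s\in[1..12K]$. We obtain an integer decomposition with at most

$$12K(J+1)\ \text{ sets.}\tag{3.3}$$

#### 3.1.3 No-instances

Define $\omega_j=2^{\,j-\lfloor j/t\rfloor}$. This sequence is non-decreasing, and

$$q\,\omega_{j-t}=K\omega_j\qquad\text{for }j\ge t.\tag{3.4}$$

**Lemma 4.** *Let $\mathcal L$ be a no-instance, and fix a decomposition of (3.1) with at most $q$ sets. Any of its sets that separates the terminals of a copy of the $j$-link has multiplicity at most $\omega_j$.*

*Proof.* We use induction on $j$. For $j<t$, the claim follows from (2.3), since $\omega_j=2^j$.

Let $j\ge t$, and suppose that a set $S$ of multiplicity $\mu>\omega_j$ separates the terminals of a $j$-link. As $S$ is closed, it contains the exit and not the entrance. We use $S$ to construct a labelling of $\mathcal L$. All nodes $(v,y)$ below belong to this copy of the link.

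**The set $S$ defines Boolean functions.** Since $\mu>\omega_{j-1}$, item 5 and the induction hypothesis show that $S$ does not separate the ends of a neutral step.

Any two states with the same $a$ are connected by neutral steps, traversed in either direction. To see this, start from $y=(a,b,c)$ and repeat the following two moves.

- If $|y|<0$, then $c<0$ everywhere, and we take a fine step upwards.
- If $|y|\ge0$ and $b\ne0$, subtract 1 from $b$ at the labels where $b>0$, and from $c$ at the other labels. The result is a state, because $c=|y|-a\ge-1$ wherever $b=0$.

The first move leaves $b$ unchanged and the second decreases it, so we reach $b=0$. The states with $b=0$ and a given $a$ are $(a,0,h-a)$ for $h$ in an interval. They are joined by fine steps.

It follows that the membership of $(v,(\mathbf 1_A,b,c))$ in $S$ depends only on $v$ and $A\subseteq\Sigma$. Denote it by $F_v(A)\in\{0,1\}$. Items 2 and 3 give

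$$F_v(\emptyset)=0,\qquad F_v(\Sigma)=1,\qquad F_v(A)=F_u(\phi_{uv}^{-1}(A))\ \text{ for each edge }uv.\tag{3.5}$$

For $A\subseteq A'$, the pair $(\mathbf 1_A,0,-\mathbf 1_A)\to(\mathbf 1_{A'},0,1-\mathbf 1_{A'})$ is a step. Hence each $F_v$ is non-decreasing.

**The light sets define a potential.** Call a set of the decomposition *light* if its multiplicity is at most $\omega_{j-t}$. The set $S$ is not light. Fix $v$, and let $R(y)$ be the total multiplicity of the light sets containing $(v,y)$. By (3.4),

$$0\le R(y)\le q\,\omega_{j-t}=K\omega_j<K\mu.\tag{3.6}$$

A step $y\to y'$ has the following properties.

- **(R1)** $R(y')\ge R(y)$, because the sets are closed.
- **(R2)** If $S$ separates its ends, then $R(y')\le R(y)+2^j-\mu$, by (2.3).
- **(R3)** If the step is fine, then $R(y')=R(y)+2^j$. Indeed, a set separating its ends separates the terminals of one of the $(j-t)$-links in item 6. By induction that set is light, and (2.3) gives the equality.

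**Few labels are pivotal.** Call a label $k$ *pivotal at $A$* if $F_v(A\triangle\{k\})\ne F_v(A)$. We claim that fewer than $K$ labels are pivotal at any $A$.

Suppose that $k_1,\dots,k_K$ are distinct and pivotal at $A$. For $i\in[0..K]$, let $\chi_i$ be the indicator of $\{k_1,\dots,k_i\}$ and consider the state

$$y_i=(\mathbf 1_A,\ i-\chi_i,\ \chi_i-\mathbf 1_A).$$

Fix $i\ge1$ and write $\iota=\mathbf 1_{\{k_i\}}$, so that $y_i-y_{i-1}=(0,1-\iota,\iota)$. We show that $R(y_i)\ge R(y_{i-1})+\mu$.

*Case $k_i\notin A$.* Consider the states

$$y'=y_{i-1}+(\iota,1-\iota,0),\qquad y''=y_i-(0,0,1).$$

Then $y_{i-1}\to y'$ is a step and $y''\to y_i$ is a fine step. Also $y'-y''=(\iota,0,1-\iota)$, so $y''\to y'$ is a step. The set $S$ separates its ends, since $k_i$ is pivotal. Applying (R1), (R2) and (R3) in this order,

$$R(y_{i-1})\le R(y')\le R(y'')+2^j-\mu=R(y_i)-\mu.$$

*Case $k_i\in A$.* Consider the states

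$$y'=y_i-(\iota,1-\iota,0),\qquad y''=y_{i-1}+(0,0,1).$$

Then $y'\to y_i$ is a step and $y_{i-1}\to y''$ is a fine step. Also $y''-y'=(\iota,0,1-\iota)$, and $S$ separates the ends of the step $y'\to y''$. Therefore

$$R(y_i)\ge R(y')\ge R(y'')-2^j+\mu=R(y_{i-1})+\mu.$$

Summing over $i$ gives $R(y_K)\ge K\mu$. This contradicts (3.6) and proves the claim.

**The functions yield a labelling.** For a left vertex $u$, let $I_u$ be an inclusion-minimal set with $F_u(I_u)=1$. For a right vertex $v$, let $Z_v$ be an inclusion-maximal set with $F_v(Z_v)=0$, and put $I_v=\Sigma\setminus Z_v$. These lists are non-empty by (3.5). Every label of $I_u$ is pivotal at $I_u$, and every label of $I_v$ is pivotal at $Z_v$. Thus each list has fewer than $K$ labels.

For every edge $uv$, the set $\phi_{uv}(I_u)$ meets $I_v$. Otherwise $I_u\subseteq\phi_{uv}^{-1}(Z_v)$, and monotonicity with (3.5) would give $F_v(Z_v)=1$.

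Now label each vertex independently and uniformly from its list. Each edge is satisfied with probability greater than $1/K^2$. This is impossible for a no-instance. □

#### 3.1.4 Completing the proof of Theorem 1

Suppose that $\mathcal L$ is a no-instance and that some decomposition has at most $q$ sets. The sets separating the terminals of the $J$-link have total multiplicity $2^J$. By Lemma 4, this total is at most

$$q\,\omega_J=\frac{K^2}{2}\,2^{J-2t}=2^{J-1},$$

a contradiction. By Lemma 1, every optimal solution therefore has more than $K^2/2$ bundles.

For a yes-instance, (3.3) and Lemma 1 give an integer optimal solution with at most $12K(2t^2+1)$ bundles.

Given $p$, choose the largest $t$ with $12\cdot2^t(2t^2+1)\le p$. Then $K=\Omega(p/\log^2p)$, so $K^2/2=\Omega(p^2/\log^4p)$. Finally, $\log W=\mathcal O(t^2)=\mathcal O(\log^2p)$. □

### 3.2 Finding an Optimal Solution With Few Bundles

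**Theorem 2.** *For every instance, one can compute in polynomial time an integer optimal solution of (2.1a) with $\mathcal O(p^*(p^*+\log W))$ bundles.*

*Proof.* If the optimum of (2.1a) is 0, return $\pi=0$. We may thus assume $p^*\ge1$.

Compute the digraph $D$ of Section 2.2. Add a root $o$ with an arc to every element, and extend all functions on $E$ by the value 0 at $o$. For an arc $\alpha=(e,e')$, write $\partial_\alpha g=g(e')-g(e)$ and $d_\alpha=\partial_\alpha\mathbf w$. Call $g$ *monotone* if $\partial_\alpha g\ge0$ on all arcs. A monotone function is non-negative.

A monotone integer function with $r$ distinct positive values is an integer combination of $r$ closed level sets. By Lemma 2(ii), it suffices to write $\mathbf w$ as a sum of monotone integer functions that take few values in total.

**A relaxation by scales.** Let $\ell=\lfloor\log W\rfloor$. For an integer $p\ge1$, put $M=2(p+\ell+1)$. Consider the following linear system, whose unknowns are monotone real functions $g_0,\dots,g_\ell$ and numbers $m_0,\dots,m_\ell\ge0$:

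$$\sum_jg_j=\mathbf w,\tag{3.7a}$$

$$\partial_\alpha g_j=0\quad\text{whenever }d_\alpha<2^j,\tag{3.7b}$$

$$g_j(e)\le m_j2^j\quad\forall e,j,\qquad\sum_jm_j\le M,\tag{3.7c}$$

$$\sum_j2^{-j}g_j(e)\le2(p+1)\quad\forall e.\tag{3.7d}$$

This system is feasible for $p=p^*$. Take the decomposition in Lemma 2(i) for an optimal solution with $p^*$ bundles. Put each term $\mu\mathbf 1_S$ into $g_j$, where $j=\max(0,\lfloor\log\mu\rfloor)\le\ell$.

If this set separates the ends of $\alpha$, then $d_\alpha\ge\mu$ by (2.3). Since $d_\alpha$ is an integer, $d_\alpha\ge2^j$, which gives (3.7b). Each element lies in at most one added singleton, and $\mu<2^{j+1}$. Hence (3.7d) holds. So does (3.7c), with $m_j=2(p_j+1)$, where $p_j$ is the number of bundles put into $g_j$.

We try $p=1,2,\dots$ and keep a solution of the first feasible system. Thus $p\le p^*\le n$.

**Choosing the rounding scales.** Let $G(i)=\sum_{j\le i}m_j2^j$. Start from $j_0=\max(\ell,3)$ and write $\tau_r=2^{j_r}$. Let $j_{r+1}$ be the largest $i\in[3..j_r-1]$ with $G(i)\le\tau_r$. When no such $i$ exists, stop and set $s=r$.

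We have $s\le\ell$. We claim that

$$\sum_{r<s}\frac{\tau_r}{\tau_{r+1}}\le5M,\qquad\tau_s\le8M.\tag{3.8}$$

If $j_{r+1}=j_r-1$, the ratio is 2. Otherwise $i=j_{r+1}+1$ was rejected, so the ratio is less than $2G(i)/2^i$. These values of $i$ are distinct, and $\sum_iG(i)/2^i\le2M$. The sum in (3.8) is therefore at most $2\ell+4M\le5M$. For the second bound, either $j_s=3$, or $i=3$ was rejected and $\tau_s<G(3)\le8M$.

**Rounding.** For $r\in[0..s]$, define

$$\theta_{rj}=\min(1,\tau_r2^{-j}),\qquad h_r=\sum_j(1-\theta_{rj})g_j.$$

Let $\hat h_r$ be $h_r$ rounded down pointwise to a multiple of the integer $\tau_r/8$. Both functions are monotone, and $\hat h_0=0$. Rounding changes the difference along any arc by less than $\tau_r/8$. By (3.7d),

$$0\le\mathbf w-\hat h_r\le(2p+3)\tau_r.\tag{3.9}$$

We use the expression

$$\mathbf w=\sum_{r<s}(\hat h_{r+1}-\hat h_r)+(\mathbf w-\hat h_s).\tag{3.10}$$

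**Every term of (3.10) is monotone.** Fix $r$ and an arc $\alpha$, and write $\partial=\partial_\alpha$ and $d=d_\alpha$. If $\partial h_r=0$, then $\partial\hat h_r=0$. The term with index $r$ then does not decrease along $\alpha$, since $\hat h_{r+1}$ and $\mathbf w$ are monotone.

Suppose that $\partial h_r>0$. Then $\partial g_j>0$ for some $j>j_r$, and (3.7b) gives $d\ge2\tau_r$. Every $j$ with $\partial g_j>0$ satisfies $2^j\le d$, and so $\theta_{rj}\ge\tau_r/d$.

For $r=s$, we obtain $\partial\mathbf w-\partial h_s=\sum_j\theta_{sj}\,\partial g_j\ge\tau_s$. This exceeds the rounding error.

For $r<s$, we have $\theta_{r+1,j}\le\theta_{rj}/2$ when $j>j_{r+1}$, and $\theta_{r+1,j}=\theta_{rj}=1$ otherwise. Moreover, by (3.7c),

$$\sum_{j\le j_{r+1}}\partial g_j\le G(j_{r+1})\le\tau_r\le d/2.$$

Consequently,

$$\partial h_{r+1}-\partial h_r\ \ge\ \frac{\tau_r}{2d}\sum_{j>j_{r+1}}\partial g_j\ \ge\ \frac{\tau_r}{4}.$$

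The two rounding errors add up to less than $\tau_r/4$, so $\partial\hat h_{r+1}\ge\partial\hat h_r$.

**Counting the values.** The function $\hat h_{r+1}-\hat h_r$ takes values that are multiples of $\tau_{r+1}/8$. By (3.9), they are at most $(2p+3)\tau_r$. The last term of (3.10) is integer and at most $(2p+3)\tau_s$. By (3.8), the total number of level sets is at most

$$(2p+3)\Big(8\sum_{r<s}\frac{\tau_r}{\tau_{r+1}}+\tau_s\Big)\le48(2p+3)M=\mathcal O\big(p^*(p^*+\log W)\big).$$

The systems (3.7) have polynomial size, and (3.10) has at most $\ell+1$ terms. The whole procedure runs in polynomial time. □

### 3.3 Consequences and Scope

Assume P $\ne$ NP and fix $0<\varepsilon\le1$ and $C\ge0$. No polynomial-time algorithm can always return an optimal solution with

$$\mathcal O\big((p^*)^{2-\varepsilon}(1+\log W)^C\big)$$

bundles. For a large enough fixed $p$, such an algorithm would distinguish the two cases of Theorem 1. In particular, $p^*$ has no constant-factor approximation, even when the demands are written in unary.

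On instances with $p^*\le p$ and $W\le2^p$, the best polynomial-time guarantee lies between $\Omega(p^2/\log^4p)$ and $\mathcal O(p^2)$. This class contains Example 2.1.A, where nested solutions need $2^p-1$ bundles.

Exact optimality is essential to the lower bound. Round each demand down to an integer of the form $\lceil(1+\varepsilon)^i\rceil$. An optimal solution divided by $1+\varepsilon$ remains feasible for the rounded demands. The method of [15] then attains the optimum of (2.1a) within a factor $1+\varepsilon$, using $\mathcal O(1+\varepsilon^{-1}\log W)$ bundles.

## 4 Related Problems and Ideas

### 4.1 Pattern Minimization and Short Decompositions

McDiarmid [12] proved that pattern minimization in **Cutting-Stock** is strongly NP-hard, even in a case where minimizing waste is easy. Vanderbeck [17] gave an exact algorithm based on column generation.

For a digraph without arcs, the integer version of our decomposition problem asks for few numbers whose subset sums include all the demands. Collins, Kempe, Saia and Young [6] proved this NP-complete. Plain NP-hardness is therefore not new. That case always has a solution with $1+\lfloor\log W\rfloor$ sets, so it cannot give Theorem 1, where $\log W$ is polylogarithmic in $p$.

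Similar questions arise for other integral polyhedra. Finding a shortest Birkhoff–von Neumann decomposition is NP-hard [7]. Splitting a flow into the fewest paths has no approximation scheme unless P = NP [11]. Our decompositions are the cut counterpart of flow splitting, since they express a potential difference as a sum of directed cuts. Grouping multiplicities by powers of two is a familiar idea for flows, see [4]. In Theorem 2, the additional work is to keep every term monotone after rounding, which determines the choice of the scales $\tau_r$.

### 4.2 Long Codes and Small Certificates

Indexing nodes by functions on the label set, and identifying them along projections, is the long-code method of Bellare, Goldreich and Sudan [2]. Decoding labels from small sets that fix a Boolean function is used for promise constraint satisfaction by Brakensiek and Guruswami [3]. The bound on the certificates of a monotone function by its sensitivity is due to Nisan [14]. The parts specific to our problem are the potential $R$, which converts a small number of bundles into low sensitivity, and the recursion over scales.

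### 4.3 Several Pricing Functions

Another extension of [15] allows several pricing functions. This leads to submodular cost allocation [5], for which Mizutani [13] obtained tight integrality gaps with monotone prices. In that setting, the integer optimum itself is hard to compute. Here there is one pricing function, the optimum is easy to compute, and the difficulty lies in choosing among the optimal solutions.

## 5 Conclusions

The nested solutions of **Prize-Collecting Multi-Covering With Submodular Pricing** can use exponentially more bundles than necessary. In polynomial time, one can instead find an optimal solution with $\mathcal O(p^*(p^*+\log W))$ bundles. Unless P = NP, the exponent 2 on $p^*$ cannot be lowered, even for monotone pairwise prices and even if any fixed power of $\log W$ is allowed as a factor.

Two questions remain open. The first is to close the $\log^4p$ gap between the two theorems. The second is whether the term $p^*\log W$ is necessary when the demands are much larger than $2^{p^*}$.

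## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[2] M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM Journal on Computing*, 27(3):804–915, 1998.

[3] J. Brakensiek and V. Guruswami. Promise constraint satisfaction: algebraic structure and a symmetric Boolean dichotomy. *SIAM Journal on Computing*, 50(6):1663–1700, 2021.

[4] M. Cáceres, M. Cairo, A. Grigorjew, S. Khan, B. Mumey, R. Rizzi, A. I. Tomescu, and L. Williams. Width helps and hinders splitting flows. *ACM Transactions on Algorithms*, 20(2), 2024.

[5] C. Chekuri and A. Ene. Submodular cost allocation problem and applications. arXiv:1105.2040, 2011.

[6] M. J. Collins, D. Kempe, J. Saia, and M. Young. Nonnegative integral subset representations of integer sets. *Information Processing Letters*, 101(3):129–133, 2007.

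[7] F. Dufossé and B. Uçar. Notes on Birkhoff–von Neumann decomposition of doubly stochastic matrices. *Linear Algebra and its Applications*, 497:108–115, 2016.

[8] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and their Applications*, pages 69–87. Gordon and Breach, 1970.

[9] A. Ene and H. L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] T. Hartman, A. Hassidim, H. Kaplan, D. Raz, and M. Segalov. How to split a flow? In *Proceedings of IEEE INFOCOM*, pages 828–836, 2012.

[12] C. McDiarmid. Pattern minimisation in cutting stock problems. *Discrete Applied Mathematics*, 98:121–130, 1999.

[13] R. Mizutani. An approximation algorithm for monotone submodular cost allocation. arXiv:2511.00470, 2025.

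[14] N. Nisan. CREW PRAMs and decision trees. *SIAM Journal on Computing*, 20(6):999–1007, 1991.

[15] D. Porumbel. Prize-collecting set multi-covering with submodular pricing. *International Transactions in Operational Research*, 25(4), 2018.

[16] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

[17] F. Vanderbeck. Exact algorithm for minimising the number of setups in the one-dimensional cutting stock problem. *Operations Research*, 48(6):915–926, 2000.
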